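# Decentralized optimization over noisy links with unknown model magnitude: A fourth-root law for analog methods and a sixth-root law for DLMD-DiffEx

Claude

*Autonomous unpublished manuscript*

**Abstract**—Saha, Rini, Rao and Goldsmith proposed DLMD-DiffEx for decentralized Lipschitz convex optimization over noisy links. They stated that $K$ rounds at power $\mathsf P$ give an expected gap of order $(K\mathsf P)^{-1/4}$, up to a logarithm, and asked whether this trade-off is Pareto optimal. We study this question on $\mathbb R^d$, for guarantees of the form that their analysis aims at: one power budget serves all instances, and the gap grows at most quadratically with the norm of the minimizer.

Under Gaussian noise of variance $\sigma^2$, we prove a lower bound of order $\min\{1,(d\sigma^2\rho/K\mathsf P)^{1/4}\}$, where $\rho$ is the largest effective resistance in the network. It holds for every *analog* algorithm, meaning that nodes with zero loss act affinely while all other nodes are unrestricted. The exponent $1/4$ also binds every deterministic algorithm, coded or not, when the gap is measured in root mean square against worst-case noise of bounded covariance. For $\mathsf P=K^\tau$, $|\tau|<1$ and large $K$, a new differential scheme matches the first bound up to a universal constant on every connected graph, and it matches the exponent of the second.

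DLMD-DiffEx itself does not attain this rate. With the quadratic proximal function and the published parameters its gap can diverge, so its convergence theorem is false. With the best tuning (non-increasing step sizes, unsaturated quantizers, symmetric weights with nonnegative second eigenvalue), its exponent is exactly $1/6$.

**Index Terms**—Decentralized optimization; Lower bounds; Transmit power; Differential exchanges.

## I. Introduction

Devices that train a common model over radio links pay for accuracy with transmit energy. In the DLMD-DiffEx algorithm of Saha et al. [1], each node sends the change in its dual state. The size of this change is set by the Lipschitz constant, so neither the quantizer nor the amplifier has to be designed for the unknown magnitude of the model. The drawback is that the receiver adds up the channel noise along with the changes.

According to [1, Thm. 1], consensus weights $k^{-\gamma}$ and power $k^\tau$ with $\tau+2\gamma=1$ overcome this drawback and give a gap $\widetilde O(K^{-(1+\tau)/4})$. This is the inverse fourth root of the energy spent on a link. Whether the trade-off can be improved is left open in [1, Sec. VIII].

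We show that the fourth root is the exact limit for a large class of algorithms that do not know the model magnitude. We also show that DLMD-DiffEx falls short of this limit under every tuning, and that a change in what the nodes exchange attains it.

### A. Relevant prior work

Distributed dual averaging [2], which builds on [3], converges at rate $\widetilde O(K^{-1/2})$ over perfect links. Rao et al. [4] retain this rate under additive noise by sending whole dual states. They impose no power constraint, and those states can grow linearly in time. Xiao et al. [5] observed that additive noise makes the network average perform a random walk. A recent survey is [6].

The closest lower bound we know under a power constraint is due to Jha, Mayekar and Tyagi [7]. They consider two terminals, a noiseless downlink and a domain of known diameter. At low signal-to-noise ratio their optimal gap is the inverse *square* root of the energy, and analog transmission attains it. In our setting both directions are noisy and the magnitude is unknown, and the optimal exponent for analog methods is halved.

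Several of our ideas have precedents.

- Comparing a near minimizer with a far one underlies the lower bounds of Carmon and Hinder [8]. There, without a channel, an unknown distance costs a logarithmic factor.
- Limits on linear processing in Gaussian networks go back to Elias [9]. Modulo arithmetic can overcome such limits under noisy feedback [10].
- Noise that imitates a legitimate signal is a standard device for arbitrarily varying channels [11].
- Sum-preserving updates are familiar from quantized consensus [12].
- Effective resistance gives the error of least-squares estimation from relative measurements [13].

### B. Our contributions

Write $S=K\mathsf P/(d\sigma^2)$. The terms used below are defined in Secs. II and V-A.

1. Under Gaussian noise, no analog algorithm has accuracy better than order $\min\{1,(\rho/S)^{1/4}\}$ (Thm. 1). Nodes that hold data may use any encoding and decoding.
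2. For root-mean-square (RMS) accuracy under worst-case white noise, the exponent $1/4$ binds all algorithms (Thm. 2). For randomized algorithms this statement lets the noise depend on the random seed.
3. We introduce *DLMD with Receipts* (DLMD-R). For large $S$ its accuracy is $O((\rho/S)^{1/4})$ plus a term of order $K^{-1/2}$ (Thm. 3). When the first term dominates, Thm. 1 is therefore tight in the energy, the dimension and the graph at once.
4. We disprove [1, Thm. 1]. Where it promises a gap $\widetilde O(K^{-(1-\gamma)/2})$, the gap can be $\Omega(K^{+(1-\gamma)/2})$ (Thm. 4).
5. Under Assumption 2, the best exponent of DLMD-DiffEx over all tunings is $1/6$ (Thm. 5). This lower bound uses only minimizers of bounded norm.

### C. Notation

The norm $\|\cdot\|$ is Euclidean, $\mathbf e_p$ is a standard basis vector, and $[\mathbf x]_p$ is a coordinate. A bar denotes an average over nodes, and $\mathbf J=\mathbf 1\mathbf 1^\top/n$.

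For a random vector put $\|\mathbf a\|_{\rm r}=(\mathbb E\|\mathbf a\|^2)^{1/2}$. For an array of vectors indexed by nodes or edges, $\|\mathbf a\|_{\rm r}$ is the largest such value. Thus $\|\mathbf A\mathbf a\|_{\rm r}\le\|\mathbf A\|_\infty\|\mathbf a\|_{\rm r}$, where $\|\mathbf A\|_\infty$ is the largest absolute row sum. The letter $C$ denotes a universal constant, and a subscript shows any dependence.

### D. Organization of the paper

Sec. II gives the model. Sec. III recalls DLMD-DiffEx, and Sec. IV describes DLMD-R. The results are stated in Sec. V and their proofs are outlined in Sec. VI. Secs. VII and VIII discuss scope and conclude. The appendices contain the full proofs.

## II. System model

### A. Decentralized optimization setting

The network is a connected graph $G=([n],E)$ with $n\ge2$, Laplacian $\mathcal L$, and extreme degrees $\deg_{\min}$ and $\deg_{\max}$. The effective resistance between $i$ and $j$ is $(\mathbf e_i-\mathbf e_j)^\top\mathcal L^+(\mathbf e_i-\mathbf e_j)$. By Dirichlet's principle [14, Ch. 2], its reciprocal is the minimum of $\sum_{\{a,b\}\in E}(\varphi_a-\varphi_b)^2$ subject to $\varphi_i-\varphi_j=1$. Let $\rho$ be the largest effective resistance, so that $1/\deg_{\max}\le\rho\le n$.

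In an *instance*, node $i$ has a convex $L$-Lipschitz function $f_i$, and $f=\frac1n\sum_if_i$ attains its minimum. Let $\mathbf x^*$ be the minimizer of least norm. The domain is $\mathbb R^d$ unless we say otherwise.

Given the past, an oracle answer has a subgradient as its mean and has second moment at most $L^2$. The *exact* oracle returns the subgradient of least norm.

### B. Communication setting

In each of $K$ rounds, node $j$ may query its oracle once, and it sends $\mathbf s_{ij}(k)\in\mathbb R^d$ to each neighbor $i$. Node $i$ receives
$$\mathbf r_{ij}(k)=\mathbf s_{ij}(k)+\mathbf n_{ij}(k).$$
A node acts on its own oracle answers, the signals of earlier rounds, and a random seed $\omega$, which may be shared. At the end, node $i$ outputs $\widehat{\mathbf x}_i$. Dropping the argument $k$ means stacking all rounds.

An algorithm has *power* $\mathsf P$ if $\mathbb E\|\mathbf s_{ij}\|^2\le K\mathsf P$ on every directed link and every instance.

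We use three nested noise models.

- **White:** given $\omega$, the vector of all noise coordinates has mean zero and covariance at most $\sigma^2\mathbf I$.
- **Memoryless:** in addition, the coordinates are independent of each other and of all other randomness.
- **Gaussian:** in addition, each coordinate is $\mathcal N(0,\sigma^2)$.

Quantizers are *unsaturated* unless we say otherwise, meaning that their grids extend indefinitely. Finite ranges are treated in Thms. 3 and 4.

### C. Performance evaluation

The expected gap and the RMS gap are
$$\mathsf e(K)=\max_i\mathbb E f(\widehat{\mathbf x}_i)-f(\mathbf x^*),\qquad \mathsf e_2(K)=\max_i\|f(\widehat{\mathbf x}_i)-f(\mathbf x^*)\|_{\rm r}.$$
Fix a nominal magnitude $R>0$. An algorithm has *accuracy* $\epsilon>0$ if, on every instance,
$$\mathsf e(K)\le\epsilon L\left(R+\|\mathbf x^*\|^2/R\right).\tag{1}$$
It has *RMS accuracy* $\epsilon$ if $\mathsf e_2(K)$ obeys this bound on every instance with exact oracles.

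Bound (1) is the usual guarantee of dual averaging with a step size tuned to the guess $R$. It is the form of [1, Lemma 8] for the quadratic proximal function. The power and saturation bounds in [1] likewise do not involve $\mathbf x^*$.

## III. Preliminaries

### A. The DLMD-DiffEx algorithm

Let $\mathbf P$ be doubly stochastic, with positive off-diagonal entries exactly on $E$. DLMD-DiffEx uses gains $\alpha_k$, confidences $\beta_k$ and step sizes $\eta_k$. All variables start at zero.

Node $j$ applies unbiased stochastic rounding of resolution $\Delta$ to $\mathbf z_j(k)-\mathbf y_{ij}(k-1)$. It adds the result $\boldsymbol\delta_{ij}(k)$ to its proxy $\mathbf y_{ij}$ and transmits $\alpha_k\boldsymbol\delta_{ij}(k)$. Node $i$ rescales and sums what it receives, and so it holds
$$\widetilde{\mathbf y}_{ij}(k)=\mathbf z_j(k)+\mathbf q_{ij}(k)+\mathbf N_{ij}(k),\qquad \mathbf N_{ij}(k)=\sum_{l\le k}\mathbf n_{ij}(l)/\alpha_l.$$
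Here $\mathbf q_{ij}(k)$ is the latest rounding error. It has conditional mean zero and norm at most $\sqrt d\Delta$.

With $\mathbf W(k)=(1-\beta_k)\mathbf I+\beta_k\mathbf P$ and the oracle answer $\mathbf g_i(k)$ at $\mathbf x_i(k)$, the state evolves as
$$\mathbf z_i(k+1)=\sum_j\mathbf W_{ij}(k)\mathbf z_j(k)+\mathbf g_i(k)+\beta_k\sum_{j\ne i}\mathbf P_{ij}\big(\mathbf q_{ij}(k)+\mathbf N_{ij}(k)\big).\tag{2}$$
For the quadratic proximal function, $\mathbf x_i(k+1)=\Pi(-\eta_k\mathbf z_i(k+1))$, where $\Pi$ is the projection onto the domain. The output is $\widehat{\mathbf x}_i=\frac1K\sum_{k\le K}\mathbf x_i(k)$.

### B. Accumulated noise acts as a bias

The condition $\tau+2\gamma=1$ keeps the variance of $\beta_k\mathbf N_{ij}(k)$ bounded. The proof of [1, Lemma 8] also treats this term as having mean zero given the past. That step fails, because
$$\mathbb E[\mathbf N_{ij}(k)\mid\text{past}]=\mathbf N_{ij}(k-1).$$
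The term changes slowly, so it does not average out. In effect it adds a random linear function to $f$.

## IV. The DLMD-R algorithm

We remove the bias by making each consensus correction a transfer between two nodes. A node that adds a correction to its state reports it to the neighbor, which subtracts it. We call this report a *receipt*. Accumulated noise then cancels in the network average, and only the fresh noise on the receipts remains.

Orient the edges arbitrarily. Put $\beta=1/(2\deg_{\max})$ and $\mathbf W=\mathbf I-\beta\mathcal L$. Let the mixing time $m\ge1$ be the least integer with $\|\mathbf W^m-\mathbf J\|_\infty\le1/2$. Set
$$M=\left\lfloor\min\left\{\frac K{2m},\sqrt{\frac S\rho}\right\}\right\rfloor,\quad T=mM,\quad \alpha^2=\frac{K\mathsf P}{400L^2T},\quad \alpha'=\frac\alpha{2m},\quad \eta=\frac R{L\sqrt M}.$$
Let $\mathsf Q$ be any quantizer whose error is at most $\Delta=L/(4mn\sqrt d)$ in each coordinate. It may be deterministic, randomized, or the identity.

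**Algorithm 1 (DLMD-R).** All variables start at zero. For $k=1,\dots,T$:

1. If $m$ divides $k-1$, node $i$ queries its oracle at $\Pi(-\eta\mathbf z_i(k)/m)$ and calls the answer $\mathbf g_i(k)$. Otherwise $\mathbf g_i(k)=\mathbf g_i(k-1)$.
2. *Difference.* On each edge $e=(j\to i)$, node $j$ forms $\boldsymbol\delta_e(k)=\mathsf Q(\mathbf z_j(k)-\mathbf y_e)$, adds it to $\mathbf y_e$, and sends $\alpha\boldsymbol\delta_e(k)$. Node $i$ divides the received signal by $\alpha$ and adds it to $\widetilde{\mathbf y}_e$.
3. *Receipt.* Node $i$ forms $\mathbf u_e(k)=\mathsf Q(\beta(\widetilde{\mathbf y}_e-\mathbf z_i(k)))$ and sends back $\alpha'\mathbf u_e(k)$. Node $j$ divides the received signal by $\alpha'$ to get $\widetilde{\mathbf u}_e(k)$.
4. Every node updates
$$\mathbf z_i(k+1)=\mathbf z_i(k)+\mathbf g_i(k)+\sum_{e\text{ into }i}\mathbf u_e(k)-\sum_{e\text{ out of }i}\widetilde{\mathbf u}_e(k).$$

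Each node outputs the average of its $M$ query points. The algorithm uses $2T\le K$ rounds and is silent afterwards.

## V. Convergence analysis

### A. Assumptions

Call a node *idle* if $f_i\equiv0$ and its oracle is exact.

**Assumption 1 (Analog algorithm).** For each value of the seed, the transmissions and the output of an idle node are affine functions of the signals it has received.

On $\mathbb R^d$, with coefficients that are preset or drawn from the seed, this covers distributed subgradient descent, Euclidean dual averaging, gradient tracking, primal-dual methods and ADMM. It permits local proximal steps, gradient clipping, random sparsification and any linear filtering of messages. DLMD-R with $\mathsf Q$ equal to the identity is analog.

Subtractively dithered quantizers are also covered, provided the dither is used for nothing else. Their errors are independent uniform variables, which can be regarded as part of the seed.

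**Assumption 2 (Setting for DLMD-DiffEx).** The proximal function is $\frac12\|\mathbf x\|^2$. The matrix $\mathbf P$ is symmetric, and its second largest eigenvalue is $1-\mu\ge0$. The noise is memoryless, and its coordinates are either all $\mathcal N(0,\sigma^2)$ or all uniform on $\{\pm\sigma\}$.

We write $\kappa^2=n^{-2}\sum_{i\ne j}\mathbf P_{ij}^2$. A *tuning* consists of a resolution and deterministic sequences $\alpha_k>0$, $\beta_k\in[0,1]$ and non-increasing $\eta_k\ge0$. It may depend on $K$.

### B. Main results

**Theorem 1 [Lower bound for analog algorithms].** *If an algorithm satisfies Assumption 1 and has power $\mathsf P$ and accuracy $\epsilon$ under Gaussian noise, then*
$$\epsilon\ge\frac1{86}\min\left\{1,\left(\frac{d\sigma^2\rho}{K\mathsf P}\right)^{1/4}\right\}.$$

The next theorem drops Assumption 1, in exchange for a stricter error criterion and a larger noise class.

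**Theorem 2 [Lower bound for all algorithms].** *If an algorithm has power $\mathsf P$ and RMS accuracy $\epsilon$ under every white noise, then*
$$\epsilon\ge\frac1{39}\min\left\{1,\left(\frac{\sigma^2}{\deg_{\min}K\mathsf P}\right)^{1/4}\right\}.$$

One algorithm attains the exponent in both theorems.

**Theorem 3 [Upper bound for DLMD-R].** *Let $K\ge2m$ and $S\ge80^4m^{10}n^4/\rho$. On any closed convex domain containing $\mathbf 0$, DLMD-R has power $\mathsf P$ under every white noise. Moreover:*

*(a) Under memoryless noise it has accuracy $C\big((\rho/S)^{1/4}+\sqrt{m/K}\big)$.*

*(b) Under white noise it has RMS accuracy $C_G\big(S^{-1/4}+K^{-1/2}\big)$.*

*(c) For $0<\nu<1$, a uniform quantizer with $\frac12\log_2(dK/\nu)+C_G$ bits per coordinate avoids saturation with probability at least $1-\nu$. Conditioning on this event multiplies the bounds above by at most $1/(1-\nu)$.*

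We now turn to DLMD-DiffEx.

**Theorem 4 [Failure of the published parameters].** *Let Assumption 2 hold. Fix $\Delta,c_0,c_1,c_2>0$, $0<\gamma\le\frac12$ and $\tau=1-2\gamma$. As in [1, Thm. 1], take*
$$\alpha_k=\sqrt{c_1}\,k^{\tau/2},\qquad\beta_k=c_0k^{-\gamma},\qquad\eta_k=c_2k^{-(1+\gamma)/2}.$$
*There is $\theta\in(0,L]$, independent of $K$, such that with exact oracles:*

*(a) For $f_i(\mathbf x)=\theta\|\mathbf x\|$ on $\mathbb R^d$, we have $\mathsf e(K)=\Omega(K^{(1-\gamma)/2})$.*

*(b) For $f_i(x)=\theta x$ on $[-R,R]$, we have $\liminf_K\mathsf e(K)>0$.*

*For $\pm\sigma$ noise, both statements also hold with a quantizer of $O(\log K)$ bits per coordinate that never saturates.*

The last sentence shows that conditioning on non-saturation does not rescue [1, Thm. 1].

**Theorem 5 [Exact exponent of DLMD-DiffEx].** *Let Assumption 2 hold. Every tuning with power $\mathsf P$ satisfies*
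$$\sup_{\text{instances with }\|\mathbf x^*\|\le R}\mathsf e(K)\ \ge\ 2^{-9}LR\min\left\{1,\left(\frac{\kappa^2}{\mu^2S}\right)^{1/6}\right\}.$$
*Conversely, a tuning with constant sequences has power $\mathsf P$ and accuracy $C_{\mathbf P}(S^{-1/6}+K^{-1/2})$.*

### C. System design implications

Fix the network, $d$ and $\sigma$, and let $\mathsf P=K^\tau$ with $|\tau|<1$. For large $K$ the theorems give the following.

| Algorithms | Noise and criterion | Best accuracy |
|---|---|---|
| Analog | Gaussian, expected gap | $\Theta\big((d\sigma^2\rho)^{1/4}K^{-(1+\tau)/4}\big)$ |
| All | Worst-case white, RMS gap | $\Theta(K^{-(1+\tau)/4})$ |
| DLMD-DiffEx, best tuning | Assumption 2, expected gap | $\Theta(K^{-(1+\tau)/6})$ |

The constants in the first row are universal. For reference, $\rho=2/n$ on a complete graph and $\rho=\Theta(n)$ on a ring.

To recover the noiseless rate $K^{-1/2}$, an analog method needs power of order $K$, and this suffices. DLMD-DiffEx needs power of order $K^2$. That is also the worst-case order for sending whole dual states at unit gain, as in [4].

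## VI. Proofs sketch

Guarantee (1) forces an algorithm to locate minimizers at distance $D\approx R/\epsilon$. Signals of energy $K\mathsf P$ must therefore be able to move the output of an idle node by $D$. For Thm. 1 we multiply these signals by the drops of an electrical potential. This gives a direction in noise space that moves the idle node's output and is *invisible to every node that holds data*. No feedback can correct it. The resulting error is of order $D\sqrt{\rho/S}$ and must be $O(\epsilon R)$, so $\epsilon^2\gtrsim\sqrt{\rho/S}$. Thm. 2 uses a rare, large perturbation of the same kind.

In DLMD-R, accumulated noise only creates disagreement between nodes. That disagreement is bounded by the error of a least-squares fit to noisy edge differences, which is where $\rho$ enters.

For DLMD-DiffEx, take a constant confidence $\beta$ for illustration. Reconciling different local losses to accuracy $\epsilon$ requires $\beta K\gtrsim\epsilon^{-2}$. The bias of Sec. III-B has relative size $\beta K/\sqrt S$ and must be $O(\epsilon)$. Hence $S\gtrsim\epsilon^{-6}$. Lemma 3 shows that varying the parameters in time does not help.

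## VII. Additional remarks

**Other dependence on the magnitude.** Suppose the right side of (1) is replaced by $\epsilon LR(1+(\|\mathbf x^*\|/R)^a)$ with $a>1$. Taking $D=R(32\epsilon)^{-1/(a-1)}$ in Appendix A gives, for analog algorithms,
$$\epsilon\ge\tfrac1{228}\min\{1,(\rho/S)^{(a-1)/(2a)}\}.$$
The exponent vanishes as the guarantee approaches the linear dependence of parameter-free optimization. For fully linear algorithms, Thm. 1 holds even when accuracy is required only for $\|\mathbf x^*\|\le R$, under the conditions of Remark 1.

**What is not covered.** Thms. 1 and 2 need the power budget to hold for distant minimizers, so they do not constrain methods built for a known bounded domain. Thm. 1 does not cover digital decoding or non-subtractive rounding at idle nodes. Thm. 2 does not cover randomized algorithms facing only noise that is independent of their seed, and we do not claim that its dependence on $d$ or $G$ is tight. The threshold on $S$ in Thm. 3 has not been optimized.

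## VIII. Conclusions

For guarantees of the form (1), the fourth-root trade-off stated in [1] cannot be improved by analog methods under Gaussian noise. Nor can it be improved by any method in root mean square under worst-case white noise. Under Assumption 2, the differential exchanges of DLMD-DiffEx reach only the sixth root. Returning a receipt for each correction closes the gap.

## Appendix A: Proof of Theorem 1

We may assume $\epsilon\le1/32$. Put $D=R/(32\epsilon)\ge R$.

**The instances.** Take two nodes at effective resistance $\rho$, and let $\varphi$ be the minimizer in Dirichlet's principle. Let $\varphi_{\rm med}$ be a median of its values. At one of the two nodes, call it $t$, the value of $\varphi$ differs from $\varphi_{\rm med}$ by at least $1/2$. After changing the sign of $\varphi$ if needed, $\varphi_t-\varphi_{\rm med}\ge1/2$. Define
$$\phi_i=\frac{\max\{\varphi_i-\varphi_{\rm med},0\}}{\varphi_t-\varphi_{\rm med}},\qquad\mathcal A=\{i:\phi_i=0\}.$$
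Then $\phi_t=1$, $|\mathcal A|\ge n/2$, and $\sum_{\{i,j\}\in E}(\phi_i-\phi_j)^2\le4/\rho$.

In instance $I_{\mathbf a}$, the nodes of $\mathcal A$ have $f_i(\mathbf x)=L\|\mathbf x-\mathbf a\|$ with exact oracles, and the other nodes are idle. The gap of a point $\mathbf x$ is at least $\frac L2\|\mathbf x-\mathbf a\|$. By (1),
$$\mathbb E_{\mathbf 0}\|\widehat{\mathbf x}_t\|\le2\epsilon R,\qquad\mathbb E_{\mathbf a}\|\widehat{\mathbf x}_t-\mathbf a\|\le\frac{4\epsilon D^2}R=\frac D8\quad\text{for }\|\mathbf a\|\le D.\tag{3}$$

**The mean signals.** Let $\mathbf r_j$ collect everything that node $j$ receives. Given $\omega$, an idle node $j$ sends $\mathbf A_{ij}\mathbf r_j$ plus a constant, and $t$ outputs $\mathbf A_t\mathbf r_t$ plus a constant. These maps do not depend on $\mathbf a$, and each $\mathbf A_{ij}$ is strictly causal.

Fix a coordinate $p$ and define
$$\mathbf h_{ij}=\mathbb E_{D\mathbf e_p}[\mathbf r_{ij}\mid\omega]-\mathbb E_{\mathbf 0}[\mathbf r_{ij}\mid\omega],\qquad X=[\mathbf A_t\mathbf h_t]_p,$$
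where $\mathbf h_j$ collects the links into $j$. The noise has mean zero, so $\mathbf h_{ij}$ is also the difference of the mean transmitted signals. Hence
$$\mathbf h_{ij}=\mathbf A_{ij}\mathbf h_j\ \text{ for }j\notin\mathcal A,\qquad\mathbb E\|\mathbf h_{ij}\|^2\le4K\mathsf P\ \text{ on all links}.\tag{4}$$
The number $X$ is the difference of the two conditional means of $[\widehat{\mathbf x}_t]_p$. So (3) gives $\mathbb E|X-D|\le D/4$, and therefore
$$\Pr(X\ge D/2)\ge1/2.\tag{5}$$

**An invisible perturbation.** Put $\mathbf w_{ij}=(\phi_i-\phi_j)\mathbf h_{ij}$. Fix $\omega$, a noise realization $\mathbf n$, and $\lambda\in\mathbb R$. We claim that on $I_{\mathbf 0}$, replacing $\mathbf n$ by $\mathbf n+\lambda\mathbf w$ changes each $\mathbf r_{ij}$ by exactly $\lambda\phi_i\mathbf h_{ij}$.

Suppose this holds before round $k$.

- A node $j\in\mathcal A$ has seen no change. Its transmission therefore changes by $\mathbf 0=\lambda\phi_j\mathbf h_{ij}(k)$.
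- An idle node $j$ has seen its inputs change by $\lambda\phi_j\mathbf h_j$. By (4) and causality, its transmission changes by $\lambda\phi_j\mathbf h_{ij}(k)$.

Adding $\lambda\mathbf w_{ij}(k)$ proves the claim for round $k$. In particular, $[\widehat{\mathbf x}_t]_p$ changes by $\lambda X$, and so $X\ne0$ implies $\mathbf w\ne\mathbf 0$.

**Conclusion.** Given a seed with $X\neq0$, write the Gaussian noise as $\mathbf n^\perp+\lambda\mathbf w$ with $\mathbf n^\perp$ orthogonal to $\mathbf w$. Then $\lambda\sim\mathcal N(0,\sigma^2/\|\mathbf w\|^2)$ is independent of $\mathbf n^\perp$. By the claim, $[\widehat{\mathbf x}_t]_p$ equals $\lambda X$ plus a function of $\mathbf n^\perp$. Thus
$$\mathbb E_{\mathbf 0}\big[\,|[\widehat{\mathbf x}_t]_p|\;\big|\;\omega\big]\ge\sqrt{2/\pi}\;\sigma|X|/\|\mathbf w\|.$$

Counting both directions of each edge, (4) gives $\mathbb E\|\mathbf w\|^2\le32K\mathsf P/\rho$. By Markov's inequality and (5), with probability at least $1/4$ we have both $X\ge D/2$ and $\|\mathbf w\|^2\le128K\mathsf P/\rho$. Hence
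$$\mathbb E_{\mathbf 0}|[\widehat{\mathbf x}_t]_p|\ge\frac{D\sigma}{64\sqrt\pi}\sqrt{\frac\rho{K\mathsf P}}.$$
Sum over $p$ and use $\|\mathbf x\|\ge\|\mathbf x\|_1/\sqrt d$. Together with (3), this gives
$$2\epsilon R\ge\frac D{114}\sqrt{\frac\rho S}.\tag{6}$$
Substituting $D$ yields $\epsilon^2\ge\sqrt{\rho/S}/7296$, and $7296<86^2$. ∎

**Remark 1.** Suppose all queries, transmissions and outputs are fixed linear functions of the oracle answers and received signals. Suppose also that, both under Gaussian noise and under zero noise, the algorithm has power $\mathsf P$ and satisfies $\mathsf e(K)\le\epsilon LR$ whenever $\|\mathbf x^*\|\le R$. Then the bound of Thm. 1 still holds.

To see this, assume $\theta=4\epsilon\le1$ and put $D=R/\theta$. With losses $\theta L\|\mathbf x-R\mathbf e_p\|$ on $\mathcal A$, the noiseless output of $t$ is within $R/2$ of $R\mathbf e_p$. Multiplying this run by $1/\theta$ gives the noiseless run on $I_{D\mathbf e_p}$. Take its signals as $\mathbf h$. Then (4) and (5) hold, so (6) follows as before, with a larger $D$.

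## Appendix B: Proof of Theorem 2

Assume $\epsilon\le1/32$ and put $D=R/(32\epsilon)$. Let $t$ have minimum degree, and define $I_{\mathbf a}$ as above with $\mathcal A=[n]\setminus\{t\}$.

For each seed, let $\mathbf s^0$ and $\mathbf s^1$ be the signals of the noiseless runs on $I_{\mathbf 0}$ and $I_{D\mathbf e_1}$. Let $\widehat{\mathbf x}^1$ be the output of $t$ in the second run. Zero noise is white, so (3) applies and gives $\Pr(\|\widehat{\mathbf x}^1\|\ge D/2)\ge3/4$.

For each neighbor $j$ of $t$, put
$$\mathbf w_{tj}=\mathbf s^1_{tj}-\mathbf s^0_{tj},\qquad\mathbf w_{jt}=\mathbf s^0_{jt}-\mathbf s^1_{jt},$$
and let $\mathbf w$ vanish on all other links. Run $I_{\mathbf 0}$ with noise $\mathbf w$. By induction on the rounds, $t$ sees the second noiseless run, and every other node sees the first. So $t$ outputs $\widehat{\mathbf x}^1$.

We have $\mathbb E\|\mathbf w\|^2\le8\deg_{\min}K\mathsf P$. Hence, on a set of seeds of probability at least $1/2$, both $\|\widehat{\mathbf x}^1\|\ge D/2$ and $\|\mathbf w\|^2\le32\deg_{\min}K\mathsf P$. Put
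$$\pi_0=\min\{1,\sigma^2/(32\deg_{\min}K\mathsf P)\}.$$
On those seeds, let the noise be $\mathbf w$ or $-\mathbf w$ with probability $\pi_0/2$ each. In all other cases let it be zero. Its conditional mean is zero, and its conditional covariance is either zero or $\pi_0\mathbf w\mathbf w^\top\preceq\sigma^2\mathbf I$. So it is white.

Under this noise, on $I_{\mathbf 0}$,
$$\epsilon LR\ge\mathsf e_2(K)\ge\sqrt{\frac{\pi_0}4}\cdot\frac{LD}4=\frac{\sqrt{\pi_0}\,LR}{256\,\epsilon}.$$
Thus $\epsilon\ge\pi_0^{1/4}/16$, and $16\cdot32^{1/4}<39$. ∎

## Appendix C: Proof of Theorem 3

### A. Lazy mirror descent with perturbations

The following lemma adapts the standard analysis [2], [3] to allow a bias.

**Lemma 1.** *Let the domain $\mathcal X\ni\mathbf 0$ be closed and convex. At step $b\in[M]$, node $i$ queries $\mathbf x_i(b)=\Pi(-\eta\mathbf Z_i(b))$, and $\bar{\mathbf g}(b)$ is the average answer. Each node outputs the average of its query points. Let $\mathbf Z(1)=\mathbf 0$ and*
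$$\mathbf Z(b+1)=\mathbf Z(b)+\bar{\mathbf g}(b)+\boldsymbol\xi(b)+\mathbf c(b).$$
*Suppose that $\mathbf Z(b)$ and all $\mathbf Z_i(b)$ are determined by the past before step $b$, and that $\boldsymbol\xi(b)$ has mean zero given this past. Suppose also that*
$$\|\boldsymbol\xi(b)\|_{\rm r}\le L,\qquad\|\mathbf c(b)\|_{\rm r}\le\chi,\qquad\|\mathbf Z_i(b)-\mathbf Z(b)\|_{\rm r}\le\Lambda,$$
*where $\Lambda\ge L$. Then the expected gap is at most*
$$C\left(\frac{\|\mathbf x^*\|^2}{\eta M}+\eta L\Lambda+\eta M\chi^2\right).$$
*If $\boldsymbol\xi=\mathbf c=\mathbf 0$ and the oracles are exact, the RMS gap obeys the same bound.*

*Proof.* The function $\psi^*(\mathbf w)=\max_{\mathbf x\in\mathcal X}\{\langle\mathbf w,\mathbf x\rangle-\frac12\|\mathbf x\|^2\}$ has the 1-Lipschitz gradient $\Pi$. Put $\mathbf y(b)=\Pi(-\eta\mathbf Z(b))$ and
$$F_b=\psi^*(-\eta\mathbf Z(b))+\eta\langle\mathbf Z(b),\mathbf x^*\rangle+\tfrac12\|\mathbf x^*\|^2.$$
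Then $F_1=\frac12\|\mathbf x^*\|^2$. Strong concavity of the maximized function gives $F_b\ge\frac12\|\mathbf y(b)-\mathbf x^*\|^2$. With $\mathbf G_b=\mathbf Z(b+1)-\mathbf Z(b)$, smoothness gives
$$F_{b+1}\le F_b-\eta\langle\mathbf G_b,\mathbf y(b)-\mathbf x^*\rangle+\tfrac12\eta^2\|\mathbf G_b\|^2.\tag{7}$$
Any $\mathbf g\in\partial f_i(\mathbf x_i(b))$ of norm at most $L$ satisfies
$$\langle\mathbf g,\mathbf y(b)-\mathbf x^*\rangle\ge f_i(\mathbf y(b))-f_i(\mathbf x^*)-2\eta L\|\mathbf Z_i(b)-\mathbf Z(b)\|.\tag{8}$$

Take expectations in (7). The term $\boldsymbol\xi(b)$ drops out of the inner product. The term $\mathbf c(b)$ contributes at most
$$\eta\chi\sqrt{2\,\mathbb EF_b}\le\mathbb EF_b/M+\eta^2M\chi^2/2.$$
Also $\frac12\mathbb E\|\mathbf G_b\|^2\le4L^2+\chi^2$. Using (8), we obtain
$$\mathbb EF_{b+1}+\eta\big(\mathbb Ef(\mathbf y(b))-f(\mathbf x^*)\big)\le(1+1/M)\,\mathbb EF_b+\eta^2(6L\Lambda+2M\chi^2).$$
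Multiply by $(1+1/M)^{-b}\in[1/3,1]$ and sum over $b$. The $F$ terms telescope, which bounds the average gap of $\mathbf y(b)$. Replacing $\mathbf y(b)$ by $\mathbf x_i(b)$ costs at most $\eta L\Lambda$, and convexity gives the first claim.

For the second claim, sum (7) and (8) without taking expectations:
$$f(\widehat{\mathbf x}_i)-f(\mathbf x^*)\le\frac{\|\mathbf x^*\|^2}{2\eta M}+\frac{\eta L^2}2+\frac{\eta L}M\sum_b\Big(\|\mathbf Z_i(b)-\mathbf Z(b)\|+\frac2n\sum_j\|\mathbf Z_j(b)-\mathbf Z(b)\|\Big).$$
Now apply Minkowski's inequality. ∎

### B. Disagreement and power

Put $v=\sigma\sqrt d/\alpha=20L\sqrt{T/S}$. The hypotheses on $K$ and $S$ give $M\ge1$. Together with $T\le m\sqrt{S/\rho}$, they also give
$$v\sqrt T\le20mL/\sqrt\rho,\qquad v\le L/(4m^2n).\tag{9}$$

Let $\mathbf B$ be the incidence matrix with column $\mathbf e_i-\mathbf e_j$ for the edge $j\to i$, so that $\mathbf B\mathbf B^\top=\mathcal L$. Let $\mathbf n_e(k)$ and $\mathbf n'_e(k)$ be the noise on the difference and on the receipt. Put
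$$\mathbf N_e(k)=\sum_{l\le k}\mathbf n_e(l)/\alpha,\qquad\boldsymbol\zeta_i(k)=-\sum_{e\text{ out of }i}\mathbf n'_e(k)/\alpha'.$$
Algorithm 1 then reads
$$\mathbf u(k)=\beta\big(\mathbf N(k)-\mathbf B^\top\mathbf z(k)\big)+\mathbf q(k),\tag{10}$$
$$\mathbf z(k+1)=\mathbf W\mathbf z(k)+\mathbf g(k)+\big(\mathbf B\mathbf q(k)+\boldsymbol\zeta(k)\big)+\beta\mathbf B\mathbf N(k).\tag{11}$$
Here $\mathbf q_e(k)$ collects both rounding errors and has norm at most $2\sqrt d\Delta$.

The matrix $\mathbf W$ is symmetric and doubly stochastic, with eigenvalues in $[0,1]$. By the choice of $m$, we have $\|\mathbf W^k-\mathbf J\|_\infty\le2^{1-\lfloor k/m\rfloor}$, and these norms sum to at most $4m$.

The state $\mathbf z$ is the sum of the responses to the three inputs in (11). For an input $\mathbf a$, with $\mathbf a(0)=\mathbf 0$, the response $\mathbf z^{\mathbf a}$ has *disagreement* and *increment*
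$$(\mathbf I-\mathbf J)\mathbf z^{\mathbf a}(k+1)=\sum_{l\le k}(\mathbf W^{k-l}-\mathbf J)\mathbf a(l),$$
$$\mathbf z^{\mathbf a}(k+1)-\mathbf z^{\mathbf a}(k)=\mathbf J\mathbf a(k)+\sum_{l\le k}(\mathbf W^{k-l}-\mathbf J)\big(\mathbf a(l)-\mathbf a(l-1)\big).$$
We bound both in the norm $\|\cdot\|_{\rm r}$. Only whiteness of the noise is used.

*Subgradients.* The disagreement is at most $4mL$. The input changes only once in every $m$ iterations, so the increment is at most $L+4\cdot2L=9L$.

*Rounding and receipt noise.* By (9), this input has norm at most $n(2\sqrt d\Delta+2mv)\le L/m$. The disagreement is at most $4L$, and the increment is at most $9L$.

*Accumulated noise.* Here $\mathbf J\mathbf a=\mathbf 0$ and $\|\mathbf a(l)-\mathbf a(l-1)\|_{\rm r}\le v/2$. The increment is therefore at most $2mv\le L$. Summing a geometric series shows that the response equals
$$\alpha^{-1}\sum_{l\le k}(\mathbf I-\mathbf W^{k-l+1})\mathcal L^+\mathbf B\,\mathbf n(l).$$
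Row $i$ of the $l$-th coefficient matrix has squared norm $[(\mathbf I-\mathbf W^{k-l+1})^2\mathcal L^+]_{ii}\le\mathcal L^+_{ii}$. The vector $\mathbf e_i-\mathbf 1/n$ is the average of the vectors $\mathbf e_i-\mathbf e_j$, so convexity gives $\mathcal L^+_{ii}\le\rho$. The disagreement is thus at most $v\sqrt{T\rho}\le20mL$.

Adding the three parts,
$$\|(\mathbf I-\mathbf J)\mathbf z(k)\|_{\rm r}\le28mL,\qquad\|\mathbf z(k+1)-\mathbf z(k)\|_{\rm r}\le19L.\tag{12}$$
A transmitted difference is an increment plus at most two rounding errors, so $\|\boldsymbol\delta(k)\|_{\rm r}\le20L$. Since $\beta\le1/2$ and $\beta/\sqrt\rho\le1/2$, equations (9), (10) and (12) give
$$\|\mathbf u(k)\|_{\rm r}\le10mL+28mL+L\le40mL.$$
Each direction of each edge therefore uses expected energy at most $400L^2\alpha^2T=K\mathsf P$.

### C. Accuracy and rate

(a) Apply Lemma 1 with $\mathbf Z_i(b)=\mathbf z_i((b-1)m+1)/m$, and let $\mathbf Z(b)$ be their average. Because $\mathbf 1^\top\mathbf B=\mathbf 0$, we can take $\mathbf c=\mathbf 0$ and let $\boldsymbol\xi(b)$ be the mean of $\bar{\boldsymbol\zeta}(k)$ over the $b$-th block of $m$ iterations. Under memoryless noise, $\boldsymbol\xi(b)$ has conditional mean zero, and $\|\boldsymbol\xi(b)\|_{\rm r}\le2mnv\le L$.

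By (12) we can take $\Lambda=28L$, which gives accuracy $C/\sqrt M$. The claim follows from $M\ge\frac12\min\{K/(2m),\sqrt{S/\rho}\}$.

(b) Now let $\mathbf Z(b)$ sum only the averaged subgradients. The omitted partial sums of $\boldsymbol\xi$ have $\|\cdot\|_{\rm r}$-norm at most $2v\sqrt{T|E|}/n\le40mL/\sqrt\rho$. Apply the second part of Lemma 1 with $\Lambda=(28+40m/\sqrt\rho)L$.

(c) The unsaturated run has at most $K|E|$ quantizer inputs, each with $\|\cdot\|_{\rm r}$-norm at most $40mL$. By Markov's inequality and a union bound, all of them have norm at most $U=40mL\sqrt{K|E|/\nu}$ with probability at least $1-\nu$. On this event the finite-range run coincides with the unsaturated one.

A grid of spacing $\Delta$ covering $[-U,U]$ needs the stated number of bits. Gaps and energies are nonnegative, so conditioning costs at most a factor $1/(1-\nu)$. ∎

## Appendix D: Proofs of Theorems 4 and 5

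### A. Three test instances

For $k,l\in[K-1]$, define
$$\ell_k=\sum_{l=1}^k\prod_{t=l+1}^k(1-\mu\beta_t),\qquad a_l=\frac1K\sum_{k=l}^{K-1}\eta_k\sum_{t=l}^k\beta_t,$$
$$\Gamma=\frac1K\sum_{k<K}k\eta_k,\qquad H=\frac1K\sum_{k<K}\ell_k\eta_k,\qquad\Sigma^2=d\sigma^2\kappa^2\sum_{l<K}\frac{a_l^2}{\alpha_l^2}.$$
The quantities $\Gamma$, $H$ and $\Sigma$ measure how the outputs respond to a common subgradient, to conflicting subgradients, and to channel noise.

**Lemma 2.** *Let Assumption 2 hold, with exact oracles and $0<\theta\le L$.*

*(i) For $f_i=\theta\|\mathbf x-R\mathbf e_1\|$, we have $\mathsf e(K)\ge\theta(R-\theta\Gamma)$.*

*(ii) For $f_i=\theta\|\mathbf x\|$, we have $\mathsf e(K)\ge\theta(\Sigma/32-\theta\Gamma)$.*

*(iii) If all $\beta_k\le1$, some instance with $\mathbf x^*=\mathbf 0$ has $\mathsf e(K)\ge L^2H/32$.*

*Proof.* Averaging (2) over the nodes shows that the average output is
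$$\frac1n\sum_i\widehat{\mathbf x}_i=-\frac1K\sum_{k<K}\eta_k\sum_{l\le k}\bar{\mathbf g}(l)-\mathbf Y.$$
Here $\mathbf Y$ is the sum of
$$\frac1n\sum_{l<K}\frac{a_l}{\alpha_l}\sum_{i\ne j}\mathbf P_{ij}\mathbf n_{ij}(l)$$
and a linear combination of rounding errors with deterministic coefficients. In (i) and (ii), the subgradient term has norm at most $\theta\Gamma$. Since $\mathbb E\mathbf Y=\mathbf 0$, Jensen's inequality gives (i).

For (ii) it suffices to show $\mathbb E\|\mathbf Y\|\ge\Sigma/32$. Reveal the rounding errors and noise coordinates one at a time, in the order in which they occur. Then $[\mathbf Y]_p$ is the final value of a martingale. Burkholder's inequality [15, Thm. 3.1] states that a finite martingale with differences $d_1,d_2,\dots$ satisfies
$$\lambda\Pr\Big(\sum_jd_j^2>\lambda^2\Big)\le3\,\mathbb E\Big|\sum_jd_j\Big|\qquad(\lambda>0).$$

Let $V$ be the part of $\sum_jd_j^2$ that comes from channel noise. Then $\mathbb EV=\Sigma^2/d$. For both noise laws, $\mathbb EV^2\le3(\mathbb EV)^2$. If $\Sigma>0$, the Paley–Zygmund inequality gives $\Pr(V>\mathbb EV/4)\ge3/16$. Taking $\lambda=\Sigma/(2\sqrt d)$ yields $\mathbb E|[\mathbf Y]_p|\ge\Sigma/(32\sqrt d)$. Summing over $p$ and using $\|\mathbf Y\|\ge\|\mathbf Y\|_1/\sqrt d$ proves (ii).

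For (iii), take $\mathbf v\perp\mathbf 1$ with $\mathbf P\mathbf v=(1-\mu)\mathbf v$ and $\|\mathbf v\|_1=1$. Put
$$f_i(\mathbf x)=\frac L4\|\mathbf x\|+\frac{3L}8\Big(\operatorname{sgn}v_i-\frac1n\sum_j\operatorname{sgn}v_j\Big)[\mathbf x]_1.$$
Each $f_i$ is $L$-Lipschitz, and $f=\frac L4\|\mathbf x\|$. Wherever the nodes query,
$$\sum_iv_i[\mathbf g_i(k)]_1\ge3L/8-L/4=L/8.$$
Multiply (2) by $v_i$, sum over $i$, and take expectations. Since $1-\mu\beta_k\ge0$, induction gives $\mathbb E\sum_iv_i[\mathbf z_i(k+1)]_1\ge L\ell_k/8$. Hence $\max_i\mathbb E\|\widehat{\mathbf x}_i\|\ge LH/8$, which proves (iii). ∎

### B. Proof of Theorem 4

(a) For the published sequences, $\Gamma=\Theta(K^{(1-\gamma)/2})$. Uniformly in $l\le K/2$, we have $a_l=\Omega(K^{(1-3\gamma)/2})$. Also $\sum_{l\le K/2}\alpha_l^{-2}=\Omega(K^{2\gamma})$. Thus $\Sigma=\Omega(K^{(1-\gamma)/2})$.

A small fixed $\theta$ then satisfies $\theta\Gamma\le\Sigma/64$ for all large $K$. Lemma 2(ii) gives $\mathsf e(K)\ge\theta\Sigma/64$.

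(b) By (2), $\bar z(k+1)=\theta k+Y_k+Y'_k$, where $Y_k$ comes from channel noise and $Y'_k$ from rounding. The rounding part has variance $O(k)$. The channel part is symmetric and satisfies $\mathbb EY_k^4\le3(\mathbb EY_k^2)^2$. For some $c>0$ and all large $k$,
$$\mathbb EY_k^2=\sigma^2\kappa^2\sum_{l\le k}\alpha_l^{-2}\Big(\sum_{t=l}^k\beta_t\Big)^2\ge c^2k^2.$$
By the Paley–Zygmund inequality and symmetry, $\Pr(Y_k\le-ck/2)\ge3/32$. For $\theta\le c/4$, Chebyshev's inequality for $Y_k'$ then gives $\Pr(\bar z(k+1)\le0)\ge1/16$ for all large $k$.

On this event some node has $x_i(k+1)\ge0$, and this point has gap at least $\theta R$. Since $f$ is linear, averaging over nodes and time gives $\liminf_K\mathsf e(K)\ge\theta R/(16n)$.

Finally, $\mathbf W(k)$ is stochastic for all but finitely many $k$. Under $\pm\sigma$ noise, (2) therefore bounds all quantizer inputs by a deterministic polynomial in $K$. At resolution $\Delta$, that range needs $O(\log K)$ bits. ∎

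### C. Proof of Theorem 5

The next lemma says that no tuning can respond weakly both to conflicting subgradients and to accumulated noise.

**Lemma 3.** *Every tuning satisfies $\Gamma^2\le512\,H\big(\Gamma+\mu\sum_{l\ge2}a_l\big)$.*

*Proof.* The quantities $\Gamma$, $H$ and $a_l$ are linear in $\eta$. A non-increasing nonnegative sequence is a nonnegative combination of indicators of intervals $[1,T]$. By the Cauchy–Schwarz inequality, it suffices to treat one such indicator, with $T<K$.

Let $\mathcal I$ be the set of integers in $[T/4,\,3T/4+1]$. Then $\mathcal I\subseteq[T]$ and $|\mathcal I|\ge T/2$. For $k\in\mathcal I$, put $b_k=\mu\sum_{\min\mathcal I<t\le k}\beta_t$, and let $b=\max_kb_k$.

Group the indices in $\mathcal I$ by the value of $\lfloor2b_k\rfloor$. There are at most $2b+1$ groups, so at least $|\mathcal I|^2/(2(2b+1))$ pairs $l\le k$ lie in a common group. Each such pair satisfies
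$$\prod_{t=l+1}^k(1-\mu\beta_t)\ge1-(b_k-b_l)\ge\tfrac12.$$
Hence $KH\ge T^2/(16(2b+1))$.

On the other hand,
$$K\Big(\Gamma+\mu\sum_{l\ge2}a_l\Big)=\sum_{k\le T}k+\mu\sum_{t\le T}(t-1)(T-t+1)\beta_t\ge\frac{T^2}2+\frac{bT^2}{16}\ge\frac{(2b+1)T^2}{32}.$$
Multiply the two bounds and use $K\Gamma\le T^2$. ∎

**Lower bound.** First consider $f_i\equiv0$, with oracle answers $\pm L\mathbf e_1$ chosen by independent fair signs. For $k\ge2$, the quantizer input at node $j$ is $\mathbf g_j(k-1)$ plus a vector independent of it. Unbiased rounding cannot reduce a second moment, so $\mathbb E\|\boldsymbol\delta_{ij}(k)\|^2\ge L^2$.

The power constraint therefore gives $\sum_{k\ge2}\alpha_k^2\le K\mathsf P/L^2$. By the Cauchy–Schwarz inequality,
$$\sum_{l\ge2}a_l\le\frac{\Sigma\sqrt S}{\kappa L}.\tag{13}$$

Write the supremum in the theorem as $\epsilon LR$, and assume $\epsilon\le2^{-9}$. Put $\Gamma'=L\Gamma/R$, $H'=LH/R$ and $\Sigma'=\Sigma/R$. Lemma 2 gives three bounds.

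- Part (i), with $\theta=\min\{L,R/(2\Gamma)\}$, gives $\Gamma'\ge1/(4\epsilon)$.
- Part (ii), with $\theta=\min\{L,\Sigma/(64\Gamma)\}$, gives $\Sigma'\le64\max\{\epsilon,\sqrt{\epsilon\Gamma'}\}=64\sqrt{\epsilon\Gamma'}$.
- Part (iii) gives $H'\le32\epsilon$.

Lemma 3 and (13) now yield
$$\Gamma'^2\le2^{14}\epsilon\left(\Gamma'+64\sqrt{\epsilon\Gamma'}\,\frac{\mu\sqrt S}\kappa\right).$$
Since $2^{14}\epsilon\le\Gamma'/2$, the first term on the right can be absorbed into the left side. Thus
$$(4\epsilon)^{-3/2}\le\Gamma'^{3/2}\le2^{21}\epsilon^{3/2}\mu\sqrt S/\kappa.$$
This gives $\epsilon\ge2^{-8}(\kappa^2/(\mu^2S))^{1/6}$.

**Upper bound.** Put $\epsilon=\max\{S^{-1/6},K^{-1/2}\}$ and $A=5+6\sqrt n/\mu$. Take $\Delta=L/\sqrt d$ and $\alpha^2=\mathsf P/(AL)^2$.

If $\epsilon>1/A$, take $\beta=\eta=0$. Then $\|\boldsymbol\delta_{ij}(k)\|_{\rm r}\le3L$, so the power constraint holds. The output $\mathbf 0$ has accuracy $1/2\le A\epsilon$.

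Otherwise take $\beta=1/(2K\epsilon^2)\le1/2$ and $\eta=R/(LK\epsilon)$. Then
$$\|\beta\mathbf N_{ij}(k)\|_{\rm r}\le\frac{AL\beta K}{\sqrt S}\le AL\epsilon\le L.$$
The total input in (2) therefore has $\|\cdot\|_{\rm r}$-norm at most $3L$. The constant matrix $\mathbf W=\mathbf W(k)$ satisfies $\|\mathbf W^k-\mathbf J\|_\infty\le\sqrt n(1-\beta\mu)^k$, so the disagreement is at most $\Lambda=3\sqrt nL/(\beta\mu)$.

The increments of the state are at most $2\beta\Lambda+3L$. Adding two rounding errors gives $\|\boldsymbol\delta_{ij}(k)\|_{\rm r}\le AL$, so the power is at most $\mathsf P$.

Apply Lemma 1 with $M=K$, $\mathbf Z_i=\mathbf z_i$ and $\mathbf Z=\bar{\mathbf z}$. Let $\boldsymbol\xi$ be the averaged rounding term and $\mathbf c$ the averaged accumulated-noise term, so that $\chi=AL\epsilon$. The three terms of the lemma equal
$$\epsilon L\|\mathbf x^*\|^2/R,\qquad(6\sqrt n/\mu)\,\epsilon LR,\qquad A^2\epsilon LR.$$
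The accuracy is therefore $C_{\mathbf P}\,\epsilon$. ∎
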